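\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{A Ghost-Label Proof of Convergence for\\ Active Learning with Proper Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Bayesian active learner that maximises the expected gain in a strictly proper score, or in mutual information, eventually identifies the true model. Tan, Du and Buntine proved this by adapting an earlier analysis of inputs that are queried infinitely often. We give a short, self-contained proof. For proper scores, we compare each query with one ghost label that the learner never sees. The comparison shows that this label adds nothing to the complete run, and an orthogonality identity then shows that the run determines the model. For mutual information, a count of frequency tables gives the same conclusion. The proof needs no limiting posterior distribution and no record of how often each input is selected. For proper scores it also extends to arbitrary input spaces.
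\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{ctive} learning (AL) lets a classifier choose which inputs are to be labeled. Many acquisition functions look only one label ahead, and a learner that follows them may stall while it is still wrong about the model. This can happen when the objective is the expected reduction in classification error \cite{roy,zhao}.

Tan, Du and Buntine \cite{tan21,tan23} replaced the error by a strictly proper score, and called the resulting method Bayesian Estimate of Mean Proper Scores (BEMPS). Their main theorem \cite[Theorem~III.2]{tan23} says that neither BEMPS nor Bayesian active learning by disagreement (BALD) \cite{houlsby} can stall: the posterior converges to a point mass at the true parameter. Their proof first shows that all expected gains vanish, by adapting two results of Zhao et al.\ \cite{zhao}, and then examines the support of the limiting posterior.

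We take a more direct route, and show that the true label probabilities are a function of the infinite sequence of labels. All the assertions of the theorem follow from this, including the vanishing of the gains. Our contributions are as follows:
\begin{enumerate}
\item \textbf{A short proof of convergence}: We prove the theorem for both acquisition functions (Lemma~\ref{lem} and Theorem~\ref{thm}) from textbook facts. The parameter space is arbitrary, and label probabilities may be zero.
\item \textbf{Scope of the theorem}: Two supplementary results, which the proof does not use, remove the finiteness of the input space for BEMPS and show that the semicontinuity implicit in the definition of a score cannot be dropped.
\end{enumerate}

\section{Related Work}

\textbf{Recurrent queries:}
Zhao et al.\ \cite{zhao} established convergence for a weighted form of expected error reduction. The proof in \cite{tan23} adapts their Lemma~5 to show that the gain vanishes at an input selected infinitely often, and their Theorem~1 to extend this to all inputs and to keep the true parameter in the limiting support. It then shows that the posterior variance at $x$ vanishes, by considering how a label at $x$ affects the prediction at the same $x$. We retain this last idea. Frazier and Powell \cite{frazier} give a general condition under which a Bayesian policy takes every measurement infinitely often.

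\textbf{Supermartingale methods:}
The closest general argument that we know is due to Bect, Bachoc and Ginsbourger \cite{bect}, for Gaussian processes. They show that residual uncertainty is a supermartingale, deduce that the gains vanish, and pass to a limiting posterior. Their principle, that no uncertainty remains once no observation is useful, also underlies our proof. That data cannot increase expected uncertainty goes back to DeGroot \cite{degroot}.

\textbf{Information-based methods:}
Paninski \cite{paninski} and Kujala \cite{kujala} study the consistency of greedy information maximisation. Kujala assumes a compact parameter space and equicontinuous log-likelihoods, and also bounds the total information logarithmically in the Lipschitz case. Li et al.\ \cite{li} obtain a consistency bound for a related rule under finite prior entropy. Our treatment of BALD is a variant of the familiar argument that the total information is limited, with the bound supplied by the method of types \cite[Ch.~11]{cover}.

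\textbf{Proof devices:}
Drawing the parameter from the prior and recovering it from the data is Doob's approach to consistency \cite{doob}. The word ``ghost'' is borrowed from the unobserved second sample in symmetrisation arguments \cite{vc}. We have not found the comparison in Eq~\eqref{eq:ghost} used in earlier proofs.

\section{Convergence with Proper Scores}

We first fix the model and the acquisition functions, and recall the standard facts that we need. We then prove the theorem and discuss its scope.

\subsection{Model and Acquisition Functions}

\begin{table}[t]
\caption{Notation}
\centering\small
\begin{tabular}{lp{0.66\linewidth}}
\toprule
Notation & Description\\
\midrule
$\X$, $\Y$ & the inputs and the classes\\
$\theta$, $\theta_r$ & a parameter and the true parameter\\
$L_n$, $L_\infty$ & the first $n$ labeled pairs, and all of them\\
$G$ & the expected score of a truthful forecast\\
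$H$, $I$ & Shannon entropy and mutual information\\
$P_x$ & the vector $p(\cdot|\theta,x)$, with $\theta$ random\\
$M_x$, $R_x$ & $\E[P_x|L_\infty]$, and the residual $P_x-M_x$\\
\bottomrule
\end{tabular}
\end{table}

Let $\X$ and $\Y$ be finite, and let the input distribution satisfy $p(x)>0$ on $\X$. The parameter ranges over any measurable space $\Theta$, and $p(y|\theta,x)$ is measurable in $\theta$. The model is fully conditional, meaning that
\[
p(\mathrm d\theta|L)\propto p(\mathrm d\theta)\prod_{(x,y)\in L}p(y|\theta,x).
\]
The prediction $p(\cdot|L,x)$ is the posterior mean of $p(\cdot|\theta,x)$. The model is identifiable if distinct parameters give distinct label distributions at some input.

For a strictly convex function $G$ on the probability simplex over $\Y$, the cost and the acquisition functions of \cite{tan23} are
\begin{align*}
Q_S(L)&=\E_{p(x')}\big[\E_{p(\theta|L)}G(p(\cdot|\theta,x'))\\
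&\hspace{6em}-G(p(\cdot|L,x'))\big],\\
\Delta Q_S(x|L)&=\E_{p(x')}\big[\E_{p(y|L,x)}G(p(\cdot|L,(x,y),x'))\\
&\hspace{6em}-G(p(\cdot|L,x'))\big],\\
\Delta Q_I(x|L)&=H(p(\cdot|L,x))-\E_{p(\theta|L)}H(p(\cdot|\theta,x)).
\end{align*}
The last is the mutual information between $\theta$ and a label at $x$. It equals the expected drop in posterior entropy whenever that entropy is finite.

Given $L_n$, the algorithm selects a maximiser $x_{n+1}$ of its acquisition function and receives a fresh label $y_{n+1}$. As in \cite{tan23}, inputs may be repeated. Ties are broken by any rule based on $L_n$; random tie-breaking reduces to this by conditioning on the seed. Initial labels are absorbed into the prior.

\subsection{Proper Scoring Rules and Standard Facts}

In \cite{tan23}, a strictly proper score is built from $G$ and a subgradient at each forecast, following \cite{gneiting}. Thus $G$ is the maximum of its supporting affine functions, and so is lower semicontinuous. The logarithmic score can be infinite, but its $G=-H$ is continuous. We therefore take $G$ to be \emph{any real-valued, strictly convex, lower semicontinuous function} on the simplex. Such a $G$ is bounded, above by convexity and below by compactness.

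Besides Fatou's lemma and the basic rules for mutual information \cite[Ch.~2]{cover}, we use two facts \cite{williams}.

\textbf{L\'evy's theorem.} If $A$ is bounded and the $\sigma$-fields $\F_n$ increase and generate $\F$, then $\E[A|\F_n]\to\E[A|\F]$ almost surely (a.s.).

\textbf{Jensen's inequality.} If $A$ takes values in the simplex and $M=\E[A|\F]$, then $\E G(M)\le\E G(A)$, with equality only if $A=M$ a.s. The equality case follows from strict convexity, since
\[
\E G(M)\le\E G\big(\tfrac{A+M}{2}\big)\le\tfrac12\E G(A)+\tfrac12\E G(M).
\]

\subsection{Ghost Labels for Active Learning}

Draw $\theta$ from the prior, and run the algorithm on labels generated by $\theta$. Write
\[
P_x=p(\cdot|\theta,x),\quad M_x=\E[P_x|L_\infty],\quad R_x=P_x-M_x.
\]
Each query is a function of the earlier labels, so the law of $\theta$ given $L_n$ is the posterior above. In particular, $\E[P_x|L_n]=p(\cdot|L_n,x)$.

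\begin{lemma}[The run determines the model]\label{lem}
With either acquisition function, $P_x=M_x$ a.s.\ for every $x\in\X$.
\end{lemma}

\begin{proof}
Fix $x$, and consider $\Delta Q_S$ first. Let $Z$ be a \emph{ghost label}: a draw from $P_x$, independent of the run given $\theta$, and encoded as a one-hot vector. Thus $\E[Z|\theta,L_\infty]=P_x$. Define the value of observing $D$ by
\[
V(D)=\sum_{x'}p(x')\,\E\,G\big(\E[P_{x'}|D]\big).
\]
By Jensen's inequality, observing more cannot decrease any term of this sum.

The means of $\Delta Q_S(x|L_n)$ and $\Delta Q_S(x_{n+1}|L_n)$ are $V(L_n,Z)-V(L_n)$ and $V(L_{n+1})-V(L_n)$ respectively. Since $x_{n+1}$ is a maximiser,
\begin{equation}\label{eq:ghost}
V(L_n,Z)\le V(L_{n+1})\le V(L_\infty).
\end{equation}
Let $n\to\infty$. L\'evy's theorem, lower semicontinuity and Fatou's lemma give $V(L_\infty,Z)\le V(L_\infty)$. So adding $Z$ to $L_\infty$ leaves every term of $V$ unchanged. For the term $x'=x$, the equality case of Jensen's inequality gives $\E[P_x|L_\infty,Z]=M_x$, that is, $\E[R_x|L_\infty,Z]=0$. Hence
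\begin{equation}\label{eq:orth}
\E\langle R_x,P_x-M_x\rangle=\E\langle R_x,Z-M_x\rangle=0,
\end{equation}
where the first equality conditions on $(\theta,L_\infty)$ and the second on $(L_\infty,Z)$. The left side is $\E\|R_x\|^2$, so $R_x=0$ a.s.

Now consider $\Delta Q_I$, and put $c=\E H(M_x)-\E H(P_x)$. Concavity of $H$ and the choice of $x_{k+1}$ give
\[
c\le\E\,\Delta Q_I(x|L_k)\le I(\theta;y_{k+1}|L_k).
\]
The posterior depends on $L_n$ only through the table $N_n$ that counts each input--label pair, and the entries of this table lie in $\{0,\dots,n\}$. Summing over $0\le k<n$ by the chain rule,
\begin{equation}\label{eq:count}
nc\le I(\theta;L_n)=I(\theta;N_n)\le|\X||\Y|\log(n+1).
\end{equation}
Thus $c\le0$, and the equality case of Jensen's inequality for $-H$ gives $P_x=M_x$ a.s.
\end{proof}

\begin{theorem}[Convergence \cite{tan23}]\label{thm}
Suppose that the model is identifiable and that labels are generated by $\theta_r$, where $p(\theta_r)>0$. Whether the algorithm maximises $\Delta Q_S$ or $\Delta Q_I$, almost surely
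\[
p(\theta_r|L_n)\to1,
\]
and $Q_S(L_n)$, $\Delta Q_S(x|L_n)$ and $\Delta Q_I(x|L_n)$ tend to zero for every $x$.
\end{theorem}

\begin{proof}
Keep $\theta$ random. By identifiability and Lemma~\ref{lem}, the event $\{\theta=\theta_r\}$ agrees a.s.\ with the event
\[
\{M_x=p(\cdot|\theta_r,x)\text{ for all }x\},
\]
which is determined by $L_\infty$. L\'evy's theorem therefore gives $p(\theta_r|L_n)\to1_{\{\theta=\theta_r\}}$ a.s. Conditioning on $\{\theta=\theta_r\}$, which has positive probability, proves the first claim.

It follows that the posterior mean of any bounded function converges to its value at $\theta_r$. By lower semicontinuity, the nonnegative gap
\[
\E_{p(\theta|L_n)}G(p(\cdot|\theta,x))-G(p(\cdot|L_n,x))
\]
then tends to zero. Its average over $x$ is $Q_S(L_n)$, and for $G=-H$ the gap is $\Delta Q_I(x|L_n)$. Finally, Jensen's inequality gives $0\le\Delta Q_S(x|L_n)\le Q_S(L_n)$.
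\end{proof}

This completes the proof. None of the three steps that \cite{tan23} adapts from \cite{zhao} is needed, nor is the analysis of the limiting support. Compared with the scheme of \cite{bect}, the BEMPS case needs no summation of gains, no limiting posterior distribution, and no continuity of the acquisition function in the posterior. The saving comes from using the same $Z$ at every step, which makes the left side of Eq~\eqref{eq:ghost} the value of one increasing sequence of $\sigma$-fields.

\subsection{Understanding the Assumptions}

Finiteness of $\X$ plays no part in Eq~\eqref{eq:ghost}, and for BEMPS it can be removed.

\begin{proposition}[Arbitrary inputs]\label{prop:inputs}
Let $p(x)$ be a distribution on any measurable space $\X$. Let the $\sigma$-field of $\Theta$ be countably generated and the likelihood jointly measurable. Suppose that $p(\theta_r)>0$, and that each $\theta\ne\theta_r$ differs from $\theta_r$ on a set of inputs of positive probability. Let query $n+1$ be optimal to within $\varepsilon_n$, for constants $\varepsilon_n\to0$. Then the conclusions of Theorem~\ref{thm} hold for BEMPS. They also hold for BALD if the prior is discrete with finite entropy.
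\end{proposition}

\begin{proof}
Each $L_n$ takes finitely many values, so L\'evy's theorem provides versions of the conditional expectations that are jointly measurable in the input and the outcome.

For BEMPS, replace the sum in $V$ by an integral. The error $\varepsilon_n$ in Eq~\eqref{eq:ghost} disappears in the limit. For each $x$ we obtain $\E[R_{x'}|L_\infty,Z]=0$ for almost every $x'$. As in Eq~\eqref{eq:orth}, this gives $\E\langle R_{x'},R_x\rangle=0$ for those $x'$. The $L^2$ space of $(\theta,L_\infty)$ is separable, so $\{R_x:x\in\X\}$ has a countable dense subset. For almost every $x'$, the residual $R_{x'}$ is orthogonal to all of this subset, hence to itself, and so is zero.

For BALD, replace Eq~\eqref{eq:count} by $nc\le H(\theta)+\sum_{k<n}\varepsilon_k$, which gives $R_x=0$ a.s.\ for each $x$.

In both cases Fubini's theorem shows that, a.s., $P_x=M_x$ for almost every $x$. The proof of Theorem~\ref{thm} now applies, with ``almost all $x$'' in the displayed event and dominated convergence for $Q_S$.
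\end{proof}

The inputs that identify $\theta_r$ must have positive probability. If the parameters differ only at an input of probability zero, then $\Delta Q_S$ vanishes identically and that input need never be selected.

The discussion in \cite{tan23} also speaks of an arbitrary strictly convex $G$. If this is read as allowing functions with no subgradient at some boundary points, then the theorem is false.

\begin{proposition}[Semicontinuity cannot be dropped]
There is a bounded, strictly convex $G$ and an identifiable model with three parameters for which BEMPS gives $p(\theta_r|L_n)\to1/2$.
\end{proposition}

\begin{proof}
Take $\Y=\{1,2,3\}$ and
\[
G(q)=\begin{cases}-\sqrt{q_3(2-\|q\|^2)},&q_3>0,\\ \|q\|^2,&q_3=0.\end{cases}
\]
The first expression is minus the geometric mean of a linear and a strictly concave function. It is strictly convex on every segment not contained in the edge $q_3=0$, and vanishes on that edge. Raising it there to $\|q\|^2$ makes $G$ strictly convex everywhere.

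Take two equally likely inputs $a,b$. Let the three parameters have label distributions $(\delta_1,\delta_3)$, $(\delta_2,\delta_3)$ and $(u,u)$ at $(a,b)$, where $u$ is uniform. The first is $\theta_r$. Give them weights $\frac{1-\varepsilon}2,\frac{1-\varepsilon}2,\varepsilon$, and put $s=\sqrt{\varepsilon/2}$.

With probability $1-O(\varepsilon)$, either query leaves the prediction at $b$ within $O(\varepsilon)$ of $\delta_3$, where $G$ is smooth. So the term $x'=b$ contributes $O(\varepsilon)$ to either gain. At $x'=a$, the current value of $G$ is $-s+O(\varepsilon)$. Up to $O(\varepsilon)$, a query at $a$ multiplies $q_3$ by $2/3$ and changes $2-\|q\|^2$ from $3/2$ to $1$, while a query at $b$ divides $q_3$ by $3$; the exceptional labels have probability $O(\varepsilon)$. Therefore
\begin{align*}
2\Delta Q_S(a|L)&=(1-\tfrac23)\,s+O(\varepsilon),\\
2\Delta Q_S(b|L)&=(1-\tfrac1{\sqrt3})\,s+O(\varepsilon).
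\end{align*}
For all small $\varepsilon>0$ the algorithm selects $b$. Under $\theta_r$ it receives label $3$, and the weights keep their form with $\varepsilon$ replaced by $\varepsilon/(3-2\varepsilon)$. Hence $a$ is never selected, and the weight of $\theta_r$ tends to $1/2$.
\end{proof}

\section{Conclusion}

We gave a self-contained proof that BEMPS and BALD converge to the true model. For BEMPS, a ghost label is worth no more than the next real label, so it is worthless once the whole run is known. This forces the run to determine the label probabilities. For BALD, the same conclusion follows because $n$ labels carry only $O(\log n)$ information about the parameter. Like the original theorem, these results concern exact posteriors in a fully conditional model. They do not cover ensemble approximations or batch selection, and they give no rate of convergence.

\begin{thebibliography}{99}

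\bibitem{roy}
N.~Roy and A.~McCallum, ``Toward optimal active learning through sampling estimation of error reduction,'' in \emph{Proc. 18th Int. Conf. Mach. Learn.}, 2001, pp. 441--448.

\bibitem{zhao}
G.~Zhao, E.~Dougherty, B.-J. Yoon, F.~Alexander, and X.~Qian, ``Uncertainty-aware active learning for optimal Bayesian classifier,'' in \emph{Proc. 9th Int. Conf. Learn. Representations}, 2021.

\bibitem{tan21}
W.~Tan, L.~Du, and W.~Buntine, ``Diversity enhanced active learning with strictly proper scoring rules,'' in \emph{Advances Neural Inf. Process. Syst.}, vol.~34, 2021, pp. 10\,906--10\,918.

\bibitem{tan23}
W.~Tan, L.~Du, and W.~Buntine, ``Bayesian estimate of mean proper scores for diversity-enhanced active learning,'' arXiv:2312.10116, 2023.

\bibitem{houlsby}
N.~Houlsby, F.~Husz\'ar, Z.~Ghahramani, and M.~Lengyel, ``Bayesian active learning for classification and preference learning,'' arXiv:1112.5745, 2011.

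\bibitem{frazier}
P.~I. Frazier and W.~B. Powell, ``Consistency of sequential Bayesian sampling policies,'' \emph{SIAM J. Control Optim.}, vol.~49, no.~2, pp. 712--731, 2011.

\bibitem{bect}
J.~Bect, F.~Bachoc, and D.~Ginsbourger, ``A supermartingale approach to Gaussian process based sequential design of experiments,'' \emph{Bernoulli}, vol.~25, no.~4A, pp. 2883--2919, 2019.

\bibitem{degroot}
M.~H. DeGroot, ``Uncertainty, information, and sequential experiments,'' \emph{Ann. Math. Statist.}, vol.~33, no.~2, pp. 404--419, 1962.

\bibitem{paninski}
L.~Paninski, ``Asymptotic theory of information-theoretic experimental design,'' \emph{Neural Comput.}, vol.~17, no.~7, pp. 1480--1507, 2005.

\bibitem{kujala}
J.~V. Kujala, ``Asymptotic optimality of myopic information-based strategies for Bayesian adaptive estimation,'' \emph{Bernoulli}, vol.~22, no.~1, pp. 615--651, 2016.

\bibitem{li}
Y.~Li, A.~Parashar, E.~Zhou, and C.~Fan, ``Curiosity is knowledge: Self-consistent learning and no-regret optimization with active inference,'' arXiv:2602.06029, 2026.

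\bibitem{cover}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.

\bibitem{doob}
J.~L. Doob, ``Application of the theory of martingales,'' in \emph{Le Calcul des Probabilit\'es et ses Applications}. CNRS, 1949, pp. 23--27.

\bibitem{vc}
V.~N. Vapnik and A.~Ya. Chervonenkis, ``On the uniform convergence of relative frequencies of events to their probabilities,'' \emph{Theory Probab. Appl.}, vol.~16, no.~2, pp. 264--280, 1971.

\bibitem{gneiting}
T.~Gneiting and A.~E. Raftery, ``Strictly proper scoring rules, prediction, and estimation,'' \emph{J. Amer. Statist. Assoc.}, vol.~102, no.~477, pp. 359--378, 2007.

\bibitem{williams}
D.~Williams, \emph{Probability with Martingales}. Cambridge Univ. Press, 1991.

\end{thebibliography}

\end{document}
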